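# Complexity of Computing Values in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double oracle algorithm approximates the value of a Lipschitz zero-sum game on the unit square in $O(1/\epsilon)$ iterations, and it is often much faster in experiments. We ask whether some algorithm, given the full description of the game, always runs in time polynomial in $\log(1/\epsilon)$. We prove, without any complexity assumption, that no deterministic algorithm does, even for piecewise linear utility functions with rational coefficients. First, every real number whose first $n$ digits are computable in time $2^{o(\sqrt n)}$ is the value of such a game. This includes $\pi$, $e$ and all real algebraic numbers. There is also one fixed game whose value cannot be computed that fast. Second, approximating the value of a continuous Colonel Blotto game to a precision written in binary is EXP-complete. Two identical battlefields and a contest function with a bounded number of linear pieces suffice. If the number of pieces is unrestricted, the Exponential Time Hypothesis implies that polynomial dependence on $1/\epsilon$ is necessary.

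## 1 Introduction

Adam et al. (2021) proved that the double oracle algorithm of McMahan, Gordon, and Blum (2003) converges in every continuous zero-sum game. They observed fast convergence on games with one-dimensional strategy sets and on a piecewise linear Colonel Blotto game, and they left the speed of convergence open. On the square, a packing argument gives $O(1/\epsilon)$ iterations. One may hope for much more from a method that uses the formula for the utility function, as semidefinite programming does for polynomial games (Parrilo 2006).

The known lower bounds leave room for this hope. Zhang and Sandholm (2024) construct stochastic and extensive-form games on which the double oracle algorithm itself is slow. The bounds of Hazan and Koren (2016) apply to methods that see the game only through oracles; see Assos et al. (2023) for upper bounds in that model. Computing the value is EXP-complete when payoffs are given by an arbitrary Boolean circuit (Feigenbaum, Koller, and Shor 1995; Fortnow et al. 2008), but then even a best response is NP-hard to find. In a piecewise linear game on the square, a best response is found by scanning a list of breakpoints.

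Results on special classes also suggest that such games are simple. Matrix games with rational entries have rational values. Polynomial games with rational coefficients have algebraic values, since they have equilibria with finite supports (Dresher, Karlin, and Shapley 1950). Asadi and Chatterjee (2026) obtain all real algebraic numbers from absorbing games, and Glicksberg and Gross (1953) give a ratio of polynomials with a transcendental value. Kroupa and Majer (2014) find finite equilibria for a class of piecewise linear games. The classical Blotto game on two battlefields was solved by Gross and Wagner (1950), and the game with any number of battlefields has a fully polynomial approximation scheme (Bichler and Ghosh 2026). The PPAD-hardness result of Pollatos and Kontogiannis (2026) for two battlefields concerns general-sum payoffs.

This paper shows that piecewise linear games are not simple. Theorem 3.1 states that their values include every real number computable in time $2^{o(\sqrt n)}$, and some numbers that are not. Thus there is a single game on which no method with polynomial-time iterations approaches the value at a geometric rate. Theorem 4.1 states that Blotto games with two battlefields and a piecewise linear contest function are EXP-complete. The lower bounds hold for all deterministic algorithms, including those that never construct a strategy.

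Two obstacles have to be overcome. A direct simulation of $T$ computation steps by linear inequalities may affect the value by only $2^{-T}$. To avoid this loss we use the interactive proofs of Fortnow and Lund (1993); a similar method underlies the refereed games of Feige and Kilian (1997). The verifier must then be stored in an interval without crowding its configurations together. For this we reduce the prime-power encoding of Minsky (1967) modulo powers of two, and we separate the configurations by Baker's theorem on linear forms in logarithms.

## 2 Basic Notions

This section fixes the class of games and introduces the model of computation used in both reductions. Algorithms are deterministic Turing machines. When the input is a number $n\in\mathbb N$, running time is measured as a function of $n$ itself. A real number is *computable in time* $t(n)$ if a rational approximation within $2^{-n}$ can be found in time $t(n)$.

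### 2.1 Piecewise Linear Games

In a continuous game $\mathcal G=(X,Y,u)$, Player 1 maximizes and Player 2 minimizes a continuous function $u$ on a product of compact sets. We write $U(p,q)$ for the expected utility of mixed strategies. The value $v(\mathcal G)$ exists by Glicksberg (1952).

A function is *piecewise linear* (PL) if it is built from affine functions with rational coefficients by finitely many sums, rational multiples, maxima and minima. Put

$$\mathcal V:=\{v([0,1],[0,1],u)\mid u\text{ is PL}\}.$$

In iteration $i$, the double oracle algorithm finds an equilibrium $(p_i,q_i)$ of a finite subgame $(X_i,Y_i,u)$. It then adds best responses $x_{i+1}$ to $q_i$ and $y_{i+1}$ to $p_i$. The value lies between $U(p_i,y_{i+1})$ and $U(x_{i+1},q_i)$, and the algorithm stops when these bounds differ by at most $\epsilon$. The following standard estimate is proved in Appendix B.

**Proposition 2.1.** *Let $X,Y\subseteq[0,3]$ be intervals with rational endpoints, and let $u$ be PL and $\Lambda$-Lipschitz in each variable. The double oracle algorithm stops after $O(1+\Lambda/\epsilon)$ iterations. It can be implemented in time polynomial in $\Lambda/\epsilon$ and in the bit length of the list of linear pieces of $u$.*

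### 2.2 Token Programs

A *program* has a finite set of states, including $\mathrm{in}$ and $\mathrm{fin}$, and finitely many *rules* $(s,s',s'',w,d)$. Here $s,s',s''$ are states, $w\in\{\frac12,1\}$, and $d\in\{0,\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb Z^3$.

A *token* consists of a state $s$, a position $c\in\mathbb Z^3$ and a positive weight. Fix an integer $R\ge1$. There are three moves, with costs charged per unit of weight.

1. Any token may be *abandoned* at cost $1$.
2. A token at $(\mathrm{fin},0)$ may *finish* at no cost.
3. A rule $(s,s',s'',w,d)$ may be applied to a token at $(s,c)$ at cost $1/R$. It replaces the token by two tokens at $(s',c+d)$ and $(s'',c+d)$, each with $w$ times the original weight.

A *plan* is a finite tree of moves that leaves no token. Let $g^R_s(c)$ be the infimum of the costs of plans for a token of weight one at $(s,c)$. Clearly $0\le g^R_s\le1$ and $g^R_{\mathrm{fin}}(0)=0$. Every rule gives

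$$g^R_s(c)\le \tfrac1R+w\big(g^R_{s'}(c+d)+g^R_{s''}(c+d)\big).\tag{1}$$

Since $2w\ge1$, induction on depth shows that every plan costs at least $\min\{1,\|c\|_1/R\}$. Hence

$$g^R_s(c)=1\quad\text{if }\|c\|_1\ge R.\tag{2}$$

In a plan of cost $\kappa$, rules are applied to a total weight of at most $\kappa R$. Therefore

$$\text{the total weight of all tokens in the plan is at most }1+2\kappa R.\tag{3}$$

We abbreviate $g^R(n):=g^R_{\mathrm{in}}(ne_1)$. The next proposition is proved in Appendix A.

**Proposition 2.2.**

1. *Let $A\subseteq\mathbb N$ be decidable in time $t(n)\ge n+2$. There are a program and a constant $C$ such that, for all $n$ and $R$,*
$$g^R(n)\le 2^{C\log^2t(n)}/R\ \text{ if }n\in A,\qquad g^R(n)\ge\tfrac12\ \text{ if }n\notin A.$$
2. *From a 3-CNF formula with $k$ variables one can construct in polynomial time a program with the following property. If the formula is satisfiable, then $g^R(0)\le2^{Ck}/R$, and otherwise $g^R(0)\ge\frac12$. Here $C$ is an absolute constant.*

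## 3 Values of Games on the Square

Our first main result places $\mathcal V$ between two complexity classes.

**Theorem 3.1.**

1. *Every real number computable in time $2^{o(\sqrt n)}$ belongs to $\mathcal V$.*
2. *There are a PL game on $[0,1]^2$ and $\delta>0$ such that no algorithm approximates its value within $\epsilon$ in time $O\big(2^{\delta\sqrt{\log(1/\epsilon)}}\big)$.*
3. *Every number in $\mathcal V$ is computable in time $2^{O(n)}$.*

The proof runs one program on all inputs at once. Input $n$ is handled in a short interval near zero, and it determines the $n$th digit of the value.

### 3.1 Flows and Certificates

Let $X$ and $Y$ be finite disjoint unions of copies of $[0,1]$. For finite nonnegative measures $\nu$ on $X$ and $\mu$ on $Y$, consider

$$\Phi(\nu,\mu)=r+\int k_1\,d\nu+\int k_2\,d\mu+\iint k\,d\nu\,d\mu,\tag{4}$$

where $r\in\mathbb Q$ and $k_1,k_2,k$ are PL on each interval or square. If $\Phi$ has a saddle point, with $\nu$ maximizing, we call its value there a *saddle value*. The following lemma is proved in Appendix B.

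**Lemma 3.1.** *The saddle values form a vector space over $\mathbb Q$ that contains $\mathbb Q$ and is contained in $\mathcal V$.*

We obtain saddle values from tokens moving in $[0,1]$. A *process* has finitely many states and actions, an initial state $s_0$, and a rational initial position $x_0$. An action $a$ belongs to a state $s_a$. It has a PL cost $c_a\colon[0,1]\to\mathbb R$ and a finite list $O_a$ of *offspring* $(w,s,T)$, where $w>0$ is rational, $s$ is a state, and $T\colon[0,1]\to[0,1]$ is PL. For a family $G=(G_s)$ of continuous functions, put

$$D_aG(x):=\sum_{(w,s,T)\in O_a}w\,G_s(T(x))-G_{s_a}(x).$$

A *flow* is a family of finite nonnegative measures $\mu_a$ on $[0,1]$ such that

$$G_{s_0}(x_0)+\sum_a\int D_aG\,d\mu_a=0\quad\text{for every }G.\tag{5}$$

In words, the initial token and all offspring are consumed by actions. The cost of the flow is $\sum_a\int c_a\,d\mu_a$.

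A *potential* is an absolutely continuous function $F$ on $[0,1]$ whose derivative has bounded variation. Potentials form a Banach space with the norm $\|F\|=\sup|F|+\sup|F'|+\operatorname{Var}F'$. Each potential can be written as $\int|x-y|\,d\nu(y)$ for a finite signed measure $\nu$ on $[0,1]$. Indeed, take $\nu=F''/2$ on $(0,1)$ and correct the affine part by atoms at $0$ and $1$. A *certificate* is a family $G$ of potentials with $c_a+D_aG\ge0$ for every action $a$.

We also need self-similar costs. A *fee* is a function

$$F(x)=\sum_{j\ge0}\lambda^jh(x/r^j),$$

where $0<\lambda<r<1$ are rational and $h$ is PL and vanishes near $0$ and on $[1,\infty)$.

**Lemma 3.2.** *Suppose that a process has a certificate $G$ and a sequence of flows of bounded total mass whose costs tend to $G_{s_0}(x_0)$. Then $G_{s_0}(x_0)$ is a saddle value. This remains true if each cost $c_a$ is a PL function plus finitely many fees.*

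*Proof.* Assume first that the costs are PL. By weak compactness, some flow $\mu^*$ has cost exactly $G_{s_0}(x_0)$. Let the maximizer choose signed measures $\nu_s$, each as a difference of two nonnegative measures, and put $G^\nu_s(x)=\int|x-y|\,d\nu_s(y)$. The function

$$\Phi(\nu,\mu)=G^\nu_{s_0}(x_0)+\sum_a\int(c_a+D_aG^\nu)\,d\mu_a$$

has the form (4). By (5), $\Phi(\nu,\mu^*)=G_{s_0}(x_0)$ for every $\nu$. If $\nu^*$ represents the certificate, then $\Phi(\nu^*,\mu)\ge G_{s_0}(x_0)$ for every $\mu$. Thus $(\nu^*,\mu^*)$ is a saddle point.

Now let a fee $F$ occur in $c_a$. It is a potential, because its $j$th term has norm $O((\lambda/r)^j)$. With $T(x)=\min\{1,x/r\}$ we have $F=h+\lambda F\circ T$. Remove $F$ from $c_a$ and add the offspring $(1,s_F,\mathrm{id})$. The new state $s_F$ has one action, with cost $h$ and offspring $(\lambda,s_F,T)$.

The certificate extends by $G_{s_F}=F$. A flow extends by giving the new action the measure $\sum_j\lambda^jT^j_*\mu_a$, where $T^j_*$ denotes the image under the $j$th iterate of $T$. This preserves the cost and keeps the masses bounded. Repeating the step removes all fees. ∎

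### 3.2 Running a Program in an Interval

We use the following case of Baker's theorem (Baker 1975, Theorem 3.1). There is a constant $C_0$ such that

$$|b_0\log2+b_1\log3+b_2\log5+b_3\log7|\ge B^{-C_0}\tag{6}$$

whenever $B\ge2$ and the $b_i$ are integers, not all zero, with $|b_i|\le B$.

**Proposition 3.1.** *For every integer $K\ge2$ there is an integer $b\ge4$ with the following property. For every program, every rational $\sigma\in(0,1]$ and every $n_0\ge1$, the number*

$$\sum_{n\ge n_0}b^{-n}\min\{\sigma,g^{K^n}(n)\}$$

*is a saddle value.*

*Proof.* Put $\chi(c):=3^{c_1}5^{c_2}7^{c_3}$. We say that the points $2^j\chi(c)$, $j\in\mathbb Z$, *represent* $c$. Let $\rho:=3/512$, so that $\rho^n$ represents the input position $ne_1$.

The *multipliers* of a rule with displacement $d$ are the representatives of $d$ in $(\frac12,2)$. If $x\in[\rho^n,2\rho^n]$ represents $c$, then for some multiplier $m$ the point $mx$ lies in the same interval. It represents $c+d$.

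Let $\psi$ be the trapezoidal function equal to $1$ on $[\frac14,8]$ and to $0$ outside $(\frac18,16)$. Let $\psi_0$ be the one equal to $1$ on $[1,2]$ and to $0$ outside $(\frac12,4)$. Since $\rho<1/128$, the functions $\psi(x/\rho^n)$, $n\ge1$, have disjoint supports inside $(0,1)$.

*Step 1: Interpolation.* Fix $n\ge1$ and put $R=K^n$. Consider two distinct points representing positions with $\|c\|_1\le R+1$. If their ratio lies in $[\frac12,2]$, its logarithm is a form as in (6) with $B=O(R)$. Hence there is an absolute integer constant $C_1\ge1$ such that, for $\delta_n=R^{-C_1}$, the intervals

$$2^j\chi(c)\cdot[1-\delta_n,1+\delta_n],\qquad j\in\mathbb Z,\quad\|c\|_1\le R+1,\tag{7}$$

are pairwise disjoint. Put $\beta_n(t)=\max\{0,1-|t-1|/\delta_n\}$ and, for $x>0$,

$$\gamma^n_s(x):=1-\sum_{j,c}\big(1-g^R_s(c)\big)\,\beta_n\!\Big(\frac{x}{2^j\chi(c)}\Big).$$

By (2), only positions with $\|c\|_1<R$ contribute, so $0\le\gamma_s^n\le1$. We claim that every rule and each of its multipliers $m$ satisfy

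$$\gamma^n_s(x)\le\tfrac1R+w\big(\gamma^n_{s'}(mx)+\gamma^n_{s''}(mx)\big).\tag{8}$$

If $mx$ lies in no interval (7) with $\|c\|_1\le R$, the right-hand side exceeds $1$. Otherwise $x=tz$, where $|t-1|\le\delta_n$, the point $z$ represents some $c$ with $\|c\|_1\le R+1$, and $mz$ represents $c+d$. Then (8) is the convex combination of (1) and $1\le\frac1R+2w$ with coefficients $\beta_n(t)$ and $1-\beta_n(t)$.

Define

$$P^n_s(x):=\min\{\psi(x/\rho^n),\gamma^n_s(x)\},\qquad P_s^n(0):=0.$$

Only $O(R^3)$ intervals (7) meet the support of $\psi(x/\rho^n)$, and they have length $\Omega(\delta_n\rho^n)$. So $P^n_s$ has at most $C_2^n$ linear pieces and is $C_2^n$-Lipschitz, where $C_2\ge1$ depends only on $K$. Fix an integer $q\ge8KC_2^2/\rho$ and put $\theta:=1/q$ and $b:=q^2$.

*Step 2: The process.* With $h(x)=\max\{0,\min\{x-\frac12,1-x\}\}$, define

$$
\begin{aligned}
F_{\rm ab}(x)&=\sum_{n\ge1}\theta^n\psi(x/\rho^n),\\
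F_{\rm step}(x)&=\sum_{n\ge1}(\theta/K)^n\psi(x/\rho^n)+\sum_{n\ge1}\theta^n(\psi-\psi_0)(x/\rho^n),\\
F_{\rm fin}(x)&=\sum_{j\ge0}4^{-j}h(2^jx).
\end{aligned}
$$

Each series is a fee. The function $F_{\rm fin}$ vanishes at powers of two, and on $(0,1]$ it satisfies $F_{\rm fin}(x)\ge x\operatorname{dist}(x,2^{\mathbb Z})$.

The process has the states of the program and a new initial state $s_0$, with $x_0=\rho^{n_0}$. Its actions are as follows.

- Each state of the program has an action with cost $F_{\rm ab}$ and no offspring.
- The state $\mathrm{fin}$ has an action with cost $F_{\rm fin}$ and no offspring.
- Each rule $(s,s',s'',w,d)$ and each of its multipliers $m$ give an action of $s$. Its cost is $F_{\rm step}$, and its offspring are $(w,s',T)$ and $(w,s'',T)$, where $T(x)=\min\{1,mx\}$.
- The state $s_0$ has two actions, both with the offspring $(\theta,s_0,x\mapsto\rho x)$. The first costs $\sigma F_{\rm ab}$. The second is free and has the further offspring $(1,\mathrm{in},\mathrm{id})$.

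*Step 3: The certificate.* Put

$$G_s:=\sum_{n\ge1}\theta^nP^n_s,\qquad H:=\min\{\sigma F_{\rm ab},G_{\rm in}\},\qquad G_{s_0}(x):=\sum_{j\ge0}\theta^jH(\rho^jx).$$

The parts of $G_s$ and $H$ on the support of $\psi(x/\rho^n)$ have norm $O(\theta^nC_2^{2n})$, which is summable. Moreover, $\|H(\rho^j\,\cdot)\|\le\|H\|$. Hence all these functions are potentials. We check the four kinds of action in turn.

First, $G_s\le F_{\rm ab}$ by definition.

Second, $P^n_{\rm fin}$ vanishes at powers of two, and $x\ge\rho^n/8$ on its support. There we have

$$G_{\rm fin}(x)\le(\theta C_2)^n\operatorname{dist}(x,2^{\mathbb Z})\le x\operatorname{dist}(x,2^{\mathbb Z})\le F_{\rm fin}(x).$$

Third, consider a rule. If $x/\rho^n\in[\frac12,4]$ for some $n\ge1$, then $\psi$ equals $1$ at both $x/\rho^n$ and $mx/\rho^n$, and $F_{\rm step}(x)\ge\theta^n/K^n$. The required inequality follows from (8) multiplied by $\theta^n$. At all other points, $F_{\rm step}(x)\ge F_{\rm ab}(x)\ge G_s(x)$, and the offspring terms are nonnegative.

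Finally, $G_{s_0}(x)=H(x)+\theta G_{s_0}(\rho x)$ gives the inequalities for both actions of $s_0$.

Thus $G$ is a certificate. Since $\rho^n$ represents $ne_1$ and $n\le K^n$,

$$G_{s_0}(x_0)=\theta^{-n_0}\sum_{n\ge n_0}\theta^{2n}\min\{\sigma,g^{K^n}(n)\}.\tag{9}$$

*Step 4: The flows.* Fix $\eta\in(0,1)$. The token in state $s_0$ visits $\rho^n$ with weight $\theta^{n-n_0}$. If $g^{K^n}(n)\ge\sigma$, it takes the first action. Otherwise it takes the second, and its offspring in state $\mathrm{in}$ follows a plan for $R=K^n$ of cost at most $g^{K^n}(n)+\eta$.

Choose the multipliers so that all tokens of this plan stay in $[\rho^n,2\rho^n]$. On that interval $F_{\rm ab}=\theta^n$ and $F_{\rm step}=\theta^n/K^n$. Finishing is free because it happens at a power of two. So the cost per unit of initial weight is $\theta^n$ times the cost of the plan.

Let $\mu_a$ record the positions and weights of the tokens that take action $a$. By (3), the total mass is at most $\sum_{n\ge n_0}\theta^{n-n_0}(2+4K^n)$, which is finite and independent of $\eta$. Equation (5) holds by telescoping. As $\eta\to0$, the costs of these flows tend to (9). Lemmas 3.2 and 3.1 complete the proof. ∎

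### 3.3 Proof of Theorem 3.1

The sums in Proposition 3.1 contain the unknown costs of optimal plans. We cancel these costs by subtraction. Suppose that a program and a set $A$ satisfy, for all $n\ge n_0$,

$$g^{K^n}(n)\le\tfrac14\ \text{ if }n\in A,\qquad g^{K^n}(n)\ge\tfrac12\ \text{ if }n\notin A.\tag{10}$$

The sums for $\sigma=\frac12$ and $\sigma=\frac14$ then differ by exactly $\frac14\sum_{n\ge n_0,\,n\notin A}b^{-n}$. By Lemma 3.1, the number

$$\xi_A:=\sum_{n\ge1,\ n\in A}b^{-n}$$

is a saddle value.

*Item 1.* Take the base $b$ that belongs to $K=2$. If $A$ is decidable in time $2^{o(\sqrt n)}$, then Proposition 2.2 gives (10) for some $n_0$, since $2^{C\log^2t(n)}=2^{o(n)}$.

Let $\xi$ be computable in time $2^{o(\sqrt n)}$. Within such time we can compute integers $a_n$ with $|a_n-b^n\xi|\le1$. The integers $d_n=a_n-ba_{n-1}$ satisfy $|d_n|\le b+1$. With $A_j=\{n\ge1\mid d_n=j\}$ we get

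$$\xi=a_0+\sum_{n\ge1}d_nb^{-n}=a_0+\sum_{|j|\le b+1}j\,\xi_{A_j}.$$

Each $\xi_{A_j}$ is a saddle value, so $\xi\in\mathcal V$ by Lemma 3.1.

*Item 2.* The diagonalization of Hartmanis and Stearns (1965) gives a set $A$ that is decidable in time $2^{O(\sqrt n)}$ but not in time $O(2^{\sqrt n})$. Proposition 2.2 gives (10) for sufficiently large $K$, so $\xi_A\in\mathcal V$ for the corresponding base $b$.

If $|\tilde\xi-\xi_A|\le b^{-n}/4$, then the last base-$b$ digit of $\lfloor b^n\tilde\xi+\frac13\rfloor$ tells whether $n\in A$. For small $\delta$, an algorithm as in Item 2 would therefore decide $A$ in time $O(2^{\sqrt n})$, a contradiction.

*Item 3.* Apply Proposition 2.1 with $\epsilon=2^{-n}$. ∎

The upper and lower bounds give an exact characterization once the digits are spaced polynomially.

**Corollary 3.1.** *A set $A\subseteq\mathbb N$ is decidable in time $2^{n^{O(1)}}$ if and only if $\sum_{n\in A}4^{-n^k}\in\mathcal V$ for some integer $k\ge1$.*

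*Proof.* If $A$ is decidable in time $2^{O(n^j)}$, apply Item 1 with $k=2j+1$. The converse follows from Item 3. ∎

## 4 Colonel Blotto Game

A *contest function* is an odd, nondecreasing, $1$-Lipschitz PL function $l$, given by its breakpoints and values. The function used by Adam et al. (2021) is an example up to scaling. With equal budgets the Blotto game is symmetric and has value zero, so we give the players budgets $3$ and $1$. On two identical battlefields we obtain the game $\mathcal B_l$ with

$$u(x,y)=l(x-y)+l\big((3-x)-(1-y)\big),\qquad x\in[0,3],\quad y\in[0,1].$$

An instance of *Blotto Value* consists of $l$ and rational numbers $\alpha$ and $\epsilon>0$, with the promise that $|v(\mathcal B_l)-\alpha|\ge\epsilon$. The task is to decide whether $v(\mathcal B_l)<\alpha$. All numbers are written in binary, and $L$ is the length of the instance. By Proposition 2.1, the double oracle algorithm solves the problem in time polynomial in $L$ and $1/\epsilon$.

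The Exponential Time Hypothesis (Impagliazzo and Paturi 2001) states that, for some $\delta_0>0$, 3-SAT with $k$ variables cannot be solved in time $O(2^{\delta_0k})$.

**Theorem 4.1.** *There is a constant $k_0$ such that the following hold.*

1. *Blotto Value is EXP-complete, even when $l$ has at most $k_0$ linear pieces.*
2. *No algorithm solves these instances in time $2^{o(\sqrt L)}$.*
3. *Under the Exponential Time Hypothesis, there is $\delta>0$ such that no algorithm solves all instances of Blotto Value in time $L^{O(1)}\epsilon^{-\delta}$.*

*Proof.* Take a program and integers $0\le n\le R$ such that either $g^R(n)\le\frac14$ or $g^R(n)\ge\frac12$. We construct a Blotto game that distinguishes the two cases.

*Step 1: A matrix game.* Put $M=2R+3$ and $\pi(c)=c_1+Mc_2+M^2c_3$. On the positions with $\|c\|_1\le R+1$, the map $\pi$ is injective and $|\pi(c)|\le M^3$.

Player 1 chooses a probability vector with coordinates $t$ and $G_s(z)$, where $s$ is a state and $z$ is an integer with $|z|\le2M^3$. Let $D$ be the number of coordinates. Player 2 chooses one of the following linear forms as the payoff:

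$$
\begin{aligned}
&\text{(a)}\quad t-G_s(z), &&\text{for a state }s\text{ and }|z|\le2M^3;\\
&\text{(b)}\quad -G_{\rm fin}(0);\\
&\text{(c)}\quad t/R+w\,(G_{s'}+G_{s''})(z+\pi(d))-G_s(z), &&\text{for a rule and }|z|\le M^3;\\
&\text{(d)}\quad G_{\rm in}(n)-t/2.
\end{aligned}
$$

The entries of this matrix game lie in $[-1,2]$. Let $v_0$ be its value.

Suppose that $g^R(n)\ge\frac12$. Set $t=1$, set $G_s(\pi(c))=g^R_s(c)$ for $\|c\|_1\le R+1$, and set $G_s=1$ elsewhere. The forms (a), (b) and (d) are nonnegative. A form (c) is nonnegative by (1) if $z+\pi(d)$ is the image of a position of norm at most $R$. Otherwise both $G_{s'}$ and $G_{s''}$ equal $1$ there, and the form is again nonnegative. Normalizing the vector shows that $v_0\ge0$.

Suppose that $g^R(n)\le\frac14$, and take a plan of cost $\kappa\le\frac13$. By (2), we may assume that it abandons every token with $\|c\|_1\ge R$. Put $\eta=\max\{0,-v_0\}$, so that all forms are at least $-\eta$ at an optimal vector of Player 1.

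For each token of the plan, multiply its weight by the form (a), (b) or (c) that matches its move. The sum telescopes to $\kappa t-G_{\rm in}(n)$. Adding (d) and using (3), we obtain

$$-t/6\ge(\kappa-\tfrac12)t\ge-\eta\,(2+2R/3).$$

So $t\le(12+4R)\eta$. By (a), every coordinate is at most $(13+4R)\eta$. The coordinates sum to one, and hence

$$v_0\le-\frac1{(13+4R)D}.\tag{11}$$

*Step 2: A function of $x-y$.* Divide the rows into blocks, one for $t$ and one for each state. Divide the columns into blocks, one for each state in (a), one for each rule in (c), and one each for (b) and (d). Within blocks, index rows and columns by $z$. Give the index $0$ to $t$ and to (b), and the index $n$ to (d).

In each pair of blocks, the entry in row $i$ and column $j$ depends only on $i-j$. It is constant except at two or fewer values of $i-j$.

Number the row blocks by $a=1,2,\dots$ and the column blocks by $b=1,\dots,r$. With $W=10M^3$, place row $(a,i)$ at the integer $Wa(r+1)+i$ and column $(b,j)$ at $Wb+j$. Call the resulting sets $X^*$ and $Y^*$. The numbers $a(r+1)-b$ are positive, distinct, and not divisible by $r+1$. Thus different pairs of blocks give disjoint intervals of positive differences $x-y$, and these intervals avoid $X^*$.

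We can therefore define $f$ on the integers by

$$
f(z)=\begin{cases}
0&\text{if }z=0,\\
1&\text{if }z\in X^*\text{ or }-z\in Y^*,\\
(\text{entry at }(x,y))-10&\text{if }z=x-y,\ x\in X^*,\ y\in Y^*,\\
-10\operatorname{sgn}z&\text{otherwise.}
\end{cases}
$$

Extend $f$ linearly between integers. Then $-11\le f\le10$, so $f$ is $21$-Lipschitz.

Put $\tau:=1/(12-v_0)\le\frac1{10}$. Let $p$ and $q$ play $0$ with probability $1-\tau$, and an optimal strategy of the matrix game with probability $\tau$. We claim that

$$\int f(x-y')\,dq(y')\le\tau\le\int f(x'-y)\,dp(x')\qquad\text{for all }x,y\ge0.\tag{12}$$

Both integrals are affine between consecutive integers, so it suffices to check integers. There are three cases.

- At $0$, both integrals equal $\tau$.
- On $X^*$ the first is at most $(1-\tau)+\tau(v_0-10)=\tau$, and on $Y^*$ the second is at least this number.
- At all other positive integers, the first is at most $-8(1-\tau)+10\tau<\tau$, and the second is at least $10(1-\tau)-11\tau>\tau$.

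*Step 3: Two identical battlefields.* Let $N=1+\max(X^*\cup Y^*)$, so that $f(z)=-10\operatorname{sgn}z$ for $|z|\ge N$. Define

$$\ell(z):=21z+f(8N-z)+10\quad\text{for }z\ge0,$$

and extend $\ell$ to an odd function. It is nondecreasing and $42$-Lipschitz. It equals $21z$ on $[-7N,7N]$, so the displayed formula holds for all $z\ge-7N$. With budgets $12N$ and $4N$, the Blotto payoff for $\ell$ is

$$168N+20+f(x-y)+f(8N-x+y).$$

For $x\le6N$, this equals $168N+10+f(x-y)$.

Let each player pick a battlefield uniformly at random, allocate to it according to $p$ or $q$, and send the rest to the other battlefield. The payoff is invariant under swapping the battlefields. So it suffices to consider deviations $x\le6N$ and $y\le2N$, and in both cases the expected payoff is

$$168N+10+\tfrac12\,\mathbb E\big[f(x-y)+f(x+y-4N)\big].$$

If Player 1 deviates, then $y$ has distribution $q$, and the expectation is at most $\tau+10$ by (12). If Player 2 deviates, then $x\le N$ has distribution $p$. The second term then equals $10$, and the expectation is at least $\tau+10$. Hence the value is $168N+15+\tau/2$.

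The rescaled function $l(z):=\ell(4Nz)/(168N)$ is a contest function, and

$$v(\mathcal B_l)=1+\frac1{336N}\Big(30+\frac1{12-v_0}\Big).$$

Let $S$ be the number of states and rules of the program. By (11), the two cases are separated by an explicit threshold $\alpha$ with margin $\epsilon=(SR)^{-O(1)}$. The function $l$ has $O(S^2)$ pieces. The instance has length $O(S^2\log(SR))$ and can be written down in time polynomial in this length.

*Items 1 and 2.* Membership in EXP follows from Proposition 2.1. Let $m$ denote the bit length of $n$. Choose an EXP-complete set $A$ that is decidable in time $2^{O(m)}$ but not in time $O(2^m)$. For example, interleave a padded EXP-complete set with a set from the time hierarchy theorem.

Proposition 2.2 gives one fixed program for $A$, and we may take $R=2^{O(m^2)}$. The construction is then a polynomial-time reduction with a bounded number of pieces and with $L=O(m^2)$. This proves Item 1. An algorithm with time $2^{o(\sqrt L)}$ would decide $A$ in time $2^{o(m)}$, which proves Item 2.

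*Item 3.* Apply the construction to the program of a formula with $k$ variables, with $n=0$ and $R=2^{O(k)}$. Then $L=k^{O(1)}$ and $1/\epsilon=2^{O(k)}$. For small $\delta$, time $L^{O(1)}\epsilon^{-\delta}$ contradicts the hypothesis. ∎

Exponential hardness arising from shifts written in binary is familiar from periodically specified problems (Marathe et al. 1998) and from countdown games (Jurdziński, Sproston, and Laroussinie 2008). Here the game has a single simultaneous move, and the hardness already appears in polynomially many digits of its value.

## 5 Conclusions

Easy best responses and an explicit piecewise linear formula do not make the value of a continuous game easy to compute. The values of such games include all polynomial-time computable reals, and a Blotto game on two battlefields can encode an exponential-time computation. Under the Exponential Time Hypothesis, the dependence of the double oracle algorithm on $1/\epsilon$ for these Blotto games is optimal up to the exponent.

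Two questions remain open. Our unconditional lower bound is $2^{\Omega(\sqrt{\log(1/\epsilon)})}$, while the upper bound is polynomial in $1/\epsilon$. The gap comes entirely from the squared logarithm in Proposition 2.2. We also do not know the least possible $k_0$. In particular, Theorem 4.1 does not cover the three-piece contest function of Adam et al. (2021).

## Appendix A Verification of Long Computations

A *verifier* is a Turing machine with deterministic steps, fair coin tosses and choice steps. The choices are made by a prover who sees all earlier tosses. The following result is due to Fortnow and Lund (1993). We include a proof of the form that we need, based on the sum-check protocol of Lund et al. (1992).

**Lemma A.1.** *Let $A$ be decidable in time $t(n)\ge n+2$. There is a verifier with the following properties. If $n\in A$, some prover makes it accept with certainty, in space $O(\log^2t(n))$ and time $t(n)^{O(1)}$. If $n\notin A$, every prover makes it accept with probability at most $\frac12$.*

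*Proof.* Take a one-tape machine for $A$ that accepts by leaving a fixed symbol in cell $0$ forever. Record its state in the scanned cell, so that each cell is updated by a fixed function of three adjacent cells.

The prover chooses $m$ such that $2^{m-2}$ is at least the input length. The prover then claims that the accepting symbol is present after $2^{m-2}$ steps. These steps can be run on a cyclic tape with cells indexed by $\{0,1\}^m$.

The verifier finds a prime between $2^{2m+c}$ and $2^{2m+c+1}$, where $c$ is a large constant, and works in the corresponding field $\mathbb F$. Random elements are drawn from a fixed subset of size $2^{2m+c}$. Identify the tape symbols with field elements, and let $\phi$ be a polynomial of bounded degree that interpolates the update function.

Let $P_i\colon\mathbb F^m\to\mathbb F$ be the multilinear extension of the tape at time $i$. Let $E$ be the multilinear extension of the indicator of $(h_1,h_2,h_3)=(r-1,r,r+1)$. Then

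$$P_{i+1}(r)=\sum_{h_1,h_2,h_3\in\{0,1\}^m}E(r,h_1,h_2,h_3)\,\phi\big(P_i(h_1),P_i(h_2),P_i(h_3)\big),$$

because both sides are multilinear in $r$ and agree on $\{0,1\}^m$.

A claimed value of $P_{i+1}$ is reduced to a claimed value of $P_i$ in two stages.

1. For each of the $3m$ summation variables in turn, the prover gives the remaining sum as a polynomial of bounded degree in that variable. The verifier checks that its values at $0$ and $1$ add up to the current claim. It then fixes the variable at random, and the value of the polynomial there becomes the new claim. This ends with a claim about the summand at some $(r_1,r_2,r_3)$.
2. Let $\Gamma$ be the curve of degree at most two with $\Gamma(j)=r_j$ for $j=1,2,3$. The prover gives a polynomial $Q$ of degree at most $2m$, supposedly $P_i\circ\Gamma$. The verifier checks the current claim using $Q(1),Q(2),Q(3)$. It draws a random $s$ and continues with the claim $P_i(\Gamma(s))=Q(s)$.

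The verifier evaluates $E$, and finally $P_0$, by summing over the Boolean cube. It rejects if any check fails.

Distinct polynomials of degree at most $j$ agree in at most $j$ points. Hence one reduction turns a false claim into a true one with probability $O(m2^{-2m-c})$. The total error over all reductions is at most $\frac12$ for large $c$, whatever $m$ was chosen.

An honest prover takes $m=O(\log t(n))$ and always succeeds. The verifier then stores the input and $O(m)$ field elements, and it runs in time $t(n)^{O(1)}$. ∎

*Proof of Proposition 2.2.* A machine with three counters simulates a verifier in the usual way (Minsky 1967). Two counters hold the two halves of the tape, and the third is used to multiply and divide by constants. The input $n$ starts in the first counter and is converted to tape symbols by repeated division. Over a fixed alphabet, space $\Sigma$ and time $T_0$ become time $T=T_02^{O(\Sigma)}$. We may assume that a counter is decremented only when it is positive.

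We translate this machine into a program, with its start state as $\mathrm{in}$. Call a rule $(s,s',s',\frac12,d)$ a *plain move*. It preserves total weight. Increments, decrements and the alternatives of a choice step become plain moves. A coin toss becomes a rule $(s,s',s'',\frac12,0)$. The rejecting state and $\mathrm{fin}$ have no rules.

The accepting state $\mathrm{acc}$ and new auditing states $\mathrm{zero}_j,\mathrm{pos}_j$ have the following plain moves.

- The state $\mathrm{acc}$ may decrease any coordinate or change to $\mathrm{fin}$.
- The state $\mathrm{zero}_j$ may decrease any coordinate other than $j$ or change to $\mathrm{fin}$.
- The state $\mathrm{pos}_j$ decreases coordinate $j$ and changes to $\mathrm{acc}$.

A test of counter $j$ in state $s$, with successors $s_=$ and $s_>$, becomes the two rules $(s,s_=,\mathrm{zero}_j,1,0)$ and $(s,s_>,\mathrm{pos}_j,1,0)$. The auditing token can reach $(\mathrm{fin},0)$ exactly when the correct branch was taken. So a wrong branch costs at least $1$ per unit of weight.

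Let $V(s,c)$ be the supremum of the acceptance probability from a reachable configuration $(s,c)$. Induction on depth now shows that every plan for $(s,c)$ costs at least $1-V(s,c)$.

Conversely, suppose that some prover forces acceptance within $T$ steps. Follow this prover, take the correct branches, and lead all auditing and accepting tokens to the origin. Each run creates at most $T+1$ such tokens, and each needs at most $n+T+1$ rule applications. This plan costs at most $(T+1)(n+T+2)/R$.

Item 1 follows by applying these two bounds to the verifier of Lemma A.1. For Item 2, use a machine with polynomially many states that chooses $k$ bits and checks the distinct clauses. It needs space $O(k)$ and time $k^{O(1)}$, so $T=2^{O(k)}$. ∎

## Appendix B Remaining Proofs

*Proof of Proposition 2.1.* Suppose that the algorithm does not stop in iteration $i$. Then one of the best responses improves on $U(p_i,q_i)$ by more than $\epsilon/2$. No strategy of the subgame improves on it at all. So the new point is at distance more than $\epsilon/(2\Lambda)$ from all earlier strategies of that player. This can happen only $O(1+\Lambda/\epsilon)$ times.

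Start from endpoints of the intervals, and choose each best response at an endpoint or a breakpoint. Each new strategy is then an affine function of one earlier strategy, with coefficients determined by the pieces of $u$. Bit lengths thus grow at most linearly with $i$. Both the linear program and the search over breakpoints take polynomial time. ∎

*Proof of Lemma 3.1.* Constant functions $\Phi$ give all rationals. Sums are obtained from disjoint unions of the strategy sets, with $k=0$ between the two parts. Positive rational multiples are obtained by scaling, and negatives by exchanging the players.

Now let $(\nu^*,\mu^*)$ be a saddle point of (4), and let the positive integer $J$ bound both masses. Add to each of $X$ and $Y$ an interval on which $k_1,k_2,k$ vanish, and put

$$u(x,y)=r+Jk_1(x)+Jk_2(y)+J^2k(x,y).$$

Then $U(p,q)=\Phi(Jp|_X,Jq|_Y)$. The measures $\nu^*/J$ and $\mu^*/J$, completed to probability measures on the new intervals, form an equilibrium with the required value.

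It remains to join the intervals. After a rational affine change of payoffs, which we undo at the end, assume that $0\le u\le1$. Place the intervals of Player 1 at $[2i,2i+1]$ for $i=0,1,\dots$, and let $\zeta_i(x)$ be the point of the $i$th interval nearest to $x$. The function

$$\tilde u(x,y)=\max\Big\{0,\ \max_i\big(u(\zeta_i(x),y)-2|x-\zeta_i(x)|\big)\Big\}$$

is a PL extension of $u$. Each new strategy is weakly dominated by a nearest old strategy, so the value is unchanged. Do the same for Player 2 with $1-\tilde u$, and rescale both strategy sets to $[0,1]$. ∎
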